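# SUBSTITUTION ESTIMATORS: A SHORT PROOF OF CONSISTENCY OUTSIDE A SET OF THE FIRST CATEGORY

Claude

*Autonomous unpublished manuscript*

Let $\tau_N(P)$ be a functional that is to be estimated from $N$ i.i.d. observations with unknown distribution $P$. Assume that each $\tau_N$ is Hellinger-continuous and that some consistent estimator exists. Putter and van Zwet (1996) proved that substituting a $\sqrt N$-Hellinger-consistent estimator for $P$ then gives a consistent estimator of $\tau_N(P)$, for all $P$ outside a set of the first category.

We give a short proof of this theorem under the same assumptions. It uses one application of the Cauchy–Schwarz inequality and the fact that the boundary of a closed set is nowhere dense. The main intermediate step of the original proof, that a consistent estimator is locally uniformly consistent at most points, is not needed.

## 1. Substitution estimators.

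The observations $X_1,X_2,\ldots$ are i.i.d. according to an unknown member $P$ of a family $\mathscr P$ of distributions on a measurable space $(\mathscr X,\mathscr A)$. We give $\mathscr P$ a topology $\Pi$ and consider maps $\tau_N$ from $\mathscr P$ into a metric space $(\mathscr R,r)$. An *estimator* is a Borel measurable function of $X_1,\ldots,X_N$ with values in $\mathscr R$ or in $\mathscr P$. An $\mathscr R$-valued estimator $T_N$ is *consistent* if $r(T_N,\tau_N(P))\to_P0$ for all $P\in\mathscr P$, where $\to_P$ denotes convergence in probability under $P$. Each $\mathscr P$-valued estimator $\hat P_N$ gives rise to a *substitution estimator* $\tau_N(\hat P_N)$.

If $f$ and $g$ are the densities of $P$ and $Q$ with respect to $\mu=P+Q$, the Hellinger distance $H(P,Q)$ is given by

$$
H^2(P,Q)=\int(f^{1/2}-g^{1/2})^2\,d\mu=2-2\int(fg)^{1/2}\,d\mu. \tag{1.1}
$$

The estimator $\hat P_N$ is *$\sqrt N$-Hellinger-consistent* if

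$$
\lim_{C\to\infty}\ \sup_N P^N\big(H(\hat P_N,P)>CN^{-1/2}\big)=0\quad\text{for all }P\in\mathscr P. \tag{1.2}
$$

Our subject is the following result, which is Theorem 1.4 of Putter and van Zwet (1996).

**THEOREM 1.1.** *Let $\Pi$ be the Hellinger topology, and assume that:*

(i) *each $\tau_N$ is continuous;*

(ii) *$\tau_N(P)$ has a consistent estimator $T_N$;*

(iii) *$\hat P_N$ is a $\sqrt N$-Hellinger-consistent estimator with values in $\mathscr P$.*

*Then, for some set $D$ of the first category in $(\mathscr P,H)$,*

$$
r\big(\tau_N(\hat P_N),\tau_N(P)\big)\to_P0\quad\text{for all }P\in\mathscr P\setminus D. \tag{1.3}
$$

Here "first category" means that $D$ is the union of countably many nowhere dense sets. Neither space has to be separable or complete, the family $\mathscr P$ need not be dominated, and the sequence $\tau_N(P)$ need not converge.

The only earlier proof that we know is the original one, which rests on four lemmas and a corollary. It first shows that a convergent sequence of continuous maps converges locally uniformly off a set of the first category (their Lemma 4.2). The error probabilities of $T_N$ are then smoothed, and the smoothed versions are shown to be continuous in $P$, so that this lemma makes $T_N$ locally uniformly consistent off such a set (Lemma 5.2). Finally, $T_N$ is turned into a test between two nearby distributions (Lemma 5.3), to which a lower bound for testing errors is applied (Lemma 5.1 and Corollary 5.1).

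The plan of combining a category argument with a comparison of two distributions is thus due to Putter and van Zwet. Our simplification comes from making the comparison first. This yields inequality (4.1) below, whose left side does not involve $T_N$ and is continuous by assumption (i). A bound for that side on any set therefore extends to the closure of the set. As a result, all we need to know about the risk of $T_N$ is that it tends to zero pointwise. The smoothing, the continuity proof, the local uniformity of $T_N$ and the tests all drop out.

Both tools are classical. Two-point Hellinger bounds go back at least to Le Cam (1973). For versions with quadratic risk akin to (4.1), see Simons and Woodroofe (1983) and the account in Takatsu and Kuchibhotla (2024). Discarding the boundaries of countably many closed sets is the device behind the theorems of Osgood (1897) and Baire (1899), and it also appears in Lemma 4.2 of Putter and van Zwet. That category arguments apply to functions with no regularity at all is an idea found in Blumberg (1922). We claim only the way in which the tools are combined, and our proof invokes no result from these papers.

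Putter and van Zwet have a second main result, their Theorem 1.2, which asks more of $\tau_N$ and less of $\hat P_N$. It is in essence the Osgood–Baire theorem, and we include it because the same construction proves it in a few lines.

**THEOREM 1.2.** *Let $\Pi$ be any topology, and assume that:*

(i) *each $\tau_N$ is continuous;*

(ii) *$\tau_N$ converges pointwise to a map $\tau\colon\mathscr P\to\mathscr R$;*

(iii) *$\hat P_N$ is a $\mathscr P$-valued estimator such that $P^N(\hat P_N\in U)\to1$ whenever $P\in U\in\Pi$.*

*Then, for all $P$ outside some set of the first category in $(\mathscr P,\Pi)$, the sequence $\tau_N$ is equicontinuous at $P$ and $r(\tau_N(\hat P_N),\tau(P))\to_P0$.*

Section 2 recalls what Theorem 1.1 means for the bootstrap, and Section 3 contains two examples. The theorems are proved in Sections 4 and 5, which do not depend on Sections 2 and 3.

## 2. The bootstrap.

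In the application that motivated Putter and van Zwet, $\tau_N(P)$ is the law under $P$ of a random element $y_N(X_1,\ldots,X_N;P)$ of a separable metric space, and $r$ metrizes weak convergence. Drawing resamples of size $N$ from $\hat P_N$ produces the estimator $\tau_N(\hat P_N)$. Under assumptions (i)–(iii) of Theorem 1.1, this bootstrap can therefore fail only on a set of the first category. Formula (4.2) describes such a set in terms of the risk of any one consistent estimator. The formula does not involve $\hat P_N$, so one set serves for all $\sqrt N$-Hellinger-consistent resampling distributions in $\mathscr P$.

## 3. Examples.

The proof will discard a set $D$ and will use continuity to pass from a set to its closure. The examples show that both $D$ and the continuity assumption are needed. Let $\mathscr P$ consist of the normal distributions $P_\theta$ with mean $\theta\in\mathbb R$ and variance 1, and let $\bar X_N$ be the sample mean. We have

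$$
H^2(P_\theta,P_\eta)=2-2e^{-(\theta-\eta)^2/8}\le(\theta-\eta)^2/4 .
$$

Hence the Hellinger topology is that of $\mathbb R$, and $P_{\hat\theta_N}$ satisfies (1.2) for any estimator $\hat\theta_N$ with $|\hat\theta_N-\bar X_N|\le1/N$. In both examples $\tau_N$ is real-valued and tends to zero pointwise, so that $T_N=0$ is consistent.

**EXAMPLE 3.1.** Let $\tau_N(P_\theta)=\varphi(N^{1/2}\theta)$ with $\varphi(x)=|x|/(1+x^2)$, and take $\hat P_N=P_{\bar X_N}$. The assumptions of Theorem 1.1 hold. Under $P_0$, however, $\tau_N(\hat P_N)$ is almost surely positive and its law does not depend on $N$, whereas $\tau_N(P_0)=0$. Thus $D$ must contain $P_0$.

**EXAMPLE 3.2.** Let $\tau_N(P_\theta)$ equal 1 if $\theta$ lies in $S_N=\{(j+\sqrt2)/N:j\in\mathbb Z\}$, and 0 otherwise. These maps are measurable but not continuous. Since $\sqrt2$ is irrational, the sets $S_N$ are disjoint, and so $\tau_N\to0$ pointwise. Let $\hat\theta_N$ be the largest point of $S_N$ not exceeding $\bar X_N$. Assumptions (ii) and (iii) of Theorem 1.1 hold for $\hat P_N=P_{\hat\theta_N}$. But $\tau_N(\hat P_N)=1$ identically, so the substitution estimator is inconsistent at every $\theta$.

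## 4. Proof of Theorem 1.1.

Replacing $r$ by $\min(r,1)$ changes neither the assumptions nor the conclusion, so let $r\le1$. By (ii) and bounded convergence,

$$
e_N(P)=\big\{E_P\,r^2(T_N,\tau_N(P))\big\}^{1/2}\to0\quad\text{for all }P\in\mathscr P.
$$

Given $P,Q\in\mathscr P$, let $f_N$ and $g_N$ be the product densities of $P^N$ and $Q^N$ with respect to $\mu^N$, where $\mu=P+Q$. By Fubini's theorem and (1.1), the integral of $(f_Ng_N)^{1/2}$ equals $[1-\frac12H^2(P,Q)]^N$. Multiply the triangle inequality

$$
r\big(\tau_N(P),\tau_N(Q)\big)\le r\big(T_N,\tau_N(P)\big)+r\big(T_N,\tau_N(Q)\big)
$$

by $(f_Ng_N)^{1/2}$ and integrate. Since $\int f_N\,d\mu^N=\int g_N\,d\mu^N=1$, the Cauchy–Schwarz inequality bounds the two resulting terms on the right by $e_N(P)$ and $e_N(Q)$. Hence

$$
\big[1-\tfrac12H^2(P,Q)\big]^N\,r\big(\tau_N(P),\tau_N(Q)\big)\le e_N(P)+e_N(Q). \tag{4.1}
$$

For positive integers $k$ and $M$, put

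$$
A_{kM}=\{Q\in\mathscr P:e_N(Q)\le1/k\text{ for all }N\ge M\},\qquad
F_{kM}=\overline{A_{kM}},\qquad
D=\bigcup_{k,M}\partial F_{kM}, \tag{4.2}
$$

with closures and boundaries taken in $\mathscr P$. The boundary of a closed set is closed and has empty interior, so $D$ is of the first category.

Fix $P\notin D$ and $C>0$, and let $B_N=\{Q\in\mathscr P:H(P,Q)\le CN^{-1/2}\}$. Given $k$, choose $M$ with $P\in A_{kM}$. For each $N\ge M$, the left side of (4.1) is at most $2/k$ when $Q\in A_{kM}$. By (i) it is continuous in $Q$, so it is at most $2/k$ for all $Q\in F_{kM}$. Now $P$ lies in $F_{kM}$ but not on its boundary, and hence $B_N\subset F_{kM}$ for large $N$. It follows that

$$
\limsup_N\ \sup_{Q\in B_N}r\big(\tau_N(P),\tau_N(Q)\big)
\le\frac2k\,\lim_N\Big(1-\frac{C^2}{2N}\Big)^{-N}=\frac2k\,e^{C^2/2}.
$$

As $k$ is arbitrary, the supremum over $B_N$ tends to zero. For every $\varepsilon>0$ we therefore have

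$$
\limsup_N P^N\big(r(\tau_N(\hat P_N),\tau_N(P))>\varepsilon\big)\le\sup_N P^N(\hat P_N\notin B_N).
$$

By (iii), the right side tends to zero as $C\to\infty$, and (1.3) follows. $\square$

## 5. Proof of Theorem 1.2.

Define $A_{kM}$, $F_{kM}$ and $D$ by (4.2), now with the topology $\Pi$ and with $e_N(P)=r(\tau_N(P),\tau(P))$. Again $D$ is of the first category. Fix $P\notin D$ and $k$, and use (ii) to choose $M$ with $P\in A_{kM}$. Then $P$ is an interior point of $F_{kM}$.

For each $N\ge M$, the inequality $r(\tau_N(Q),\tau_M(Q))\le2/k$ holds on $A_{kM}$, and by (i) it extends to $F_{kM}$. Also by (i), there is an open set $U$ with $P\in U\subset F_{kM}$ on which $r(\tau_j(Q),\tau_j(P))\le1/k$ for $j=1,\ldots,M$. Passing through $\tau_M(Q)$ and $\tau_M(P)$ when $N>M$, we obtain

$$
r\big(\tau_N(Q),\tau_N(P)\big)\le5/k\quad\text{for all }Q\in U\text{ and all }N.
$$

For $N\ge M$, this gives $r(\tau_N(\hat P_N),\tau(P))\le6/k$ on the event $\{\hat P_N\in U\}$, whose probability tends to 1 by (iii). Since $k$ is arbitrary, both equicontinuity and consistency at $P$ follow. $\square$

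## REFERENCES

BAIRE, R. (1899). Sur les fonctions de variables réelles. *Ann. Mat. Pura Appl. (3)* **3** 1–123.

BLUMBERG, H. (1922). New properties of all real functions. *Trans. Amer. Math. Soc.* **24** 113–128.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

OSGOOD, W. F. (1897). Non-uniform convergence and the integration of series term by term. *Amer. J. Math.* **19** 155–190.

PUTTER, H. and VAN ZWET, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* **24** 2297–2318.

SIMONS, G. and WOODROOFE, M. (1983). The Cramér–Rao inequality holds almost everywhere. In *Recent Advances in Statistics* 69–93. Academic Press, New York.

TAKATSU, K. and KUCHIBHOTLA, A. K. (2024). Generalized van Trees inequality: local minimax bounds for non-differentiable functionals and irregular statistical models. arXiv:2405.06437.
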